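\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\cng}{cong}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\dist}{dist}

\title{On the Limits of Graph Coarsening:\\ Exponential Lower Bounds for Preserving Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

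\begin{abstract}
Graph coarsening replaces a large graph by a small one, and recent methods learn the weights or the topology of the small graph. When the goal is to preserve electrical quantities among $k$ marked vertices, a coarse graph of nearly linear size in $k$ always exists. Here we study bottlenecks, as measured by the congestion of multicommodity flows among the marked vertices. Whether a small coarse graph can preserve congestion within a constant factor is the central question about \emph{flow sparsifiers}.

We show that it cannot, by an exponential margin. We first prove that any approximation factor below $2$ requires $2^{\Omega(k)}$ vertices. Next, we prove that any factor $q\ge 2$ requires $\exp(k^{\Omega(1/(q^3\log q))})$ vertices. In particular, every constant factor requires $\exp(k^{\Omega(1)})$ vertices, and coarse graphs of quasi-polynomial size lose a factor $(\log k)^{1/3-o(1)}$. The published lower bounds for constant factors were nearly linear in $k$. Our bounds allow arbitrary topology and arbitrary real weights, and they extend to arbitrary data structures. They follow from a construction, based on hyperplane arrangements, that makes an undirected graph with few terminals approximately enforce any prescribed system of budget constraints.
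\end{abstract}

\section{Introduction}

In this paper, we ask how far a graph can be coarsened before its bottlenecks are lost. In the thesis of Cai \cite{cai2023}, coarsening is one of the ways in which local computation on a graph acquires a global view. There, a graph $G$ and a coarse graph $\Ghat$ are compared through a quantity of interest, and learned edge weights are shown to improve on the default ones for quadratic forms, eigenvalues and conductance \cite{cww2021}. The thesis ends by proposing to learn the topology of $\Ghat$ as well, and by asking how the choice of the preserved quantity matters. Underneath both proposals lies a question of existence: \emph{if the topology and the weights are completely free, is there always a small coarse graph to be found?}

For quadratic forms the answer is yes. Mark $k$ vertices of $G$ as \emph{terminals}. Li and Schild \cite{ls2018} show that contraction, deletion and reweighting produce a graph with $O(k\log k/\epsilon^2)$ edges that preserves the energy of every electrical flow among the terminals within $1\pm\epsilon$.

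Electrical flows do not describe what happens when many distinct messages compete for the same edges. That is measured by the \emph{congestion} of a multicommodity flow. Congestion refines conductance, since the congestion of one particular demand determines conductance up to a logarithmic factor \cite{lr1999}. Competition for edges is also the intuition behind over-squashing \cite{ay2021}. A coarse graph that preserves the congestion of every demand among the terminals within a factor $q$ is called a \emph{flow sparsifier of quality $q$} \cite{moitra2009,lm2010}.

Quality $O(\log k/\log\log k)$ is possible with the terminals as the only vertices \cite{lm2010}. Whether a moderate number of extra vertices gives constant quality has been a central problem in graph compression \cite{chuzhoy2012,agk2014,km2023,ct2024,cty2026}. Li and Schild record the question of whether $\mathrm{poly}(k,1/\epsilon)$ vertices give quality $1+\epsilon$. Chen, Tan and Yang \cite{cty2026} note that even $\widetilde O(k)$ vertices had not been ruled out for constant quality, and they rule this out for contractions with the default weights. Their result leaves open that better weights or a better topology could do the job.

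\textbf{Contributions.} We show that no choice of weights and topology comes close. The results are compared with earlier lower bounds in Table~\ref{tab:summary}.
\begin{itemize}
\item For every $q<2$, there are graphs with $k$ terminals whose flow sparsifiers of quality $q$ need $2^{\Omega(k)}$ vertices (Theorem~\ref{thm:two}).
\item For every $q\ge2$, there are graphs with $k$ terminals whose flow sparsifiers of quality $q$ need $\exp(k^{\Omega(1/(q^3\log q))})$ vertices (Theorem~\ref{thm:main}). This is our main result. The factor $q$ may grow with $k$, and quasi-polynomial size forces quality $(\log k)^{1/3-o(1)}$ (Corollary~\ref{cor:quality}).
\item Both bounds hold on average over a fixed list of test demands: every smaller coarse graph is wrong on more than a quarter of them. Both also bound the number of bits in any randomized data structure. Andoni, Gupta and Krauthgamer \cite{agk2014} give a data structure with $\exp(O(k^2\log\log k))$ words for every fixed $q>1$. For data structures, only the power of $k$ in the exponent therefore remains to be determined.
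\item The bounds come from a structural fact. An undirected graph with $k$ terminals can impose \emph{any} system of budget constraints on $k^{\Omega(1)}$ types of traffic, up to a small additive error (Proposition~\ref{prop:main}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Lower bounds on the size of flow sparsifiers for $k$ terminals.}
\label{tab:summary}
\resizebox{\textwidth}{!}{
\begin{tabular}{@{}llll@{}}
\toprule
 & Quality & Vertices needed & Applies to \\ \midrule
Makarychev and Makarychev \cite{mm2016} & $o(\sqrt{\log k/\log\log k})$ & more than $k$ & all graphs \\
Krauthgamer and Mosenzon \cite{km2023} & $1+\epsilon$ & $\Omega(k/\mathrm{poly}(\epsilon))$ & all graphs \\
Chen, Tan and Yang \cite{cty2026} & $(\log k)^{0.3}$ & $k\cdot2^{(\log k)^{c}}$, with $c<1$ & contractions and their mixtures \\ \midrule
Theorem~\ref{thm:two} & any constant below $2$ & $2^{\Omega(k)}$ & all graphs and data structures \\
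Theorem~\ref{thm:main} & any constant & $\exp(k^{\Omega(1)})$ & all graphs and data structures \\
Corollary~\ref{cor:quality} & $(\log k)^{0.3}$ & $\exp\exp((\log k)^{0.09})$ & all graphs and data structures \\
\bottomrule
\end{tabular}}
\end{table}

\section{Preliminaries}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The norm $\|\cdot\|$ is always the maximum norm. The vector $e_a$ is a standard basis vector, $\one_S$ is the indicator vector of $S$, and $x(S)=\sum_{a\in S}x_a$. Floors of vectors are taken entrywise. A \emph{network} is a finite undirected graph with edge weights $w(e)\ge0$ and a set $T$ of terminals. Parallel edges and loops are allowed.

\subsection{Congestion and the Quality of a Coarse Graph}

\begin{definition}[congestion]
A \emph{demand} $D$ is a finite list of requests. A request is a pair of distinct terminals together with a nonnegative amount. A \emph{routing} sends each amount along paths between its two terminals, possibly split over several paths. The \emph{load} of an edge is the total amount that passes through it, in either direction. The congestion $\cng_G(D)$ is the least $\lambda$ for which some routing has load at most $\lambda w(e)$ on every edge $e$. It is $\infty$ if there is no such $\lambda$.
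\end{definition}

\begin{definition}[quality]
A number $\lambda$ is \emph{$q$-accurate} for $(G,D)$ if $\lambda\le\cng_G(D)\le q\lambda$. A \emph{coarse graph} for $G$ is any network $\Ghat$ with the same terminals. It is a \emph{flow sparsifier of quality $q$} if $\cng_{\Ghat}(D)$ is $q$-accurate for every $D$.
\end{definition}

This includes every coarsening in the sense of \cite{cww2021} that keeps the terminals apart, whatever weights are assigned afterwards. A still more general summary is a \emph{$q$-sketch} for a family $\cG$ of networks. It consists of an encoder, which maps $G\in\cG$ to a bit string of fixed length, and a decoder, which maps this string and a demand $D$ to a number. The two may share randomness. For each $G$ and $D$, the number must be $q$-accurate with probability at least $0.9$.

\begin{definition}[incompressible family]
A family $\cG$ of networks with common terminals is \emph{$(q,n)$-incompressible} if both of the following hold.
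\begin{enumerate}
\item[(i)] There are a network $G\in\cG$ and a nonempty finite list of test demands such that every coarse graph with at most $n$ vertices fails to be $q$-accurate on more than a quarter of the list.
\item[(ii)] Every $q$-sketch for $\cG$ uses more than $n$ bits.
\end{enumerate}
\end{definition}

By (i), every flow sparsifier of quality $q$ for $G$ has more than $n$ vertices. We certify that a congestion is large by weak duality.

\begin{lemma}\label{lem:dual}
Give the edges of $G$ lengths $\ell(e)\ge0$, and let $\dist_\ell$ be the shortest path distance. If $\cng_G(D)$ is finite, then
\[
\sum_{\textnormal{requests }(z,z')}\textnormal{amount}\cdot\dist_\ell(z,z')\ \le\ \cng_G(D)\sum_e w(e)\ell(e).
\]
\end{lemma}
\begin{proof}
For an optimal routing, $\sum_e \mathrm{load}(e)\,\ell(e)$ lies between the two sides.
\end{proof}

We call $\sum_e w(e)\ell(e)$ the \emph{volume} of the lengths $\ell$.

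\subsection{Budget Systems}
Fix integers $M,s\ge2$. A \emph{type} is a pair $a=(g,i)$ in $A=[M]\times[s]$. We call $g$ its \emph{group} and $i$ its \emph{letter}. A vector $x\in\R_{\ge0}^A$ gives the amount of traffic of each type. It is \emph{admissible} if $\sum_i x_{g,i}\le1$ for every group $g$.

\begin{definition}[budget system]
A budget system is a family $\cS$ of nonempty subsets of $A$ together with numbers $b_S\ge0$ for $S\in\cS$. A vector $x$ is \emph{within budget} if $x(S)\le b_S$ for all $S\in\cS$.
\end{definition}

\section{Wall Networks}\label{sec:walls}

\subsection{High-level overview}
A budget system can contain exponentially many independent constraints. We want a network that enforces all of them while having only polynomially many terminals.

We let traffic of type $a$ move parallel to the $a$-th axis of $\R^A$. A hyperplane whose normal vector has support $S$ is crossed by the types in $S$ and by no others. We therefore fill the space with such hyperplanes, which we call walls, and give them capacity proportional to $b_S$. The cells between the walls are the vertices of the network. Two distinct walls meet in a set of codimension at least two, so any number of constraints can be overlaid without interfering.

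The network is undirected, and traffic could evade a budget in two ways. First, it could leave its straight line. This does not help if we use all normals $\tau\in\{\pm1\}^S$, because
\begin{equation}\label{eq:signs}
2^{-|S|}\sum_{\tau\in\{\pm1\}^S}\ip{\tau,u}\,\tau=u\qquad\text{for all }u\in\R^S .
\end{equation}
Each $\tau$ has maximum norm $1$. So on average over $\tau$, a displacement $u$ crosses at least as many walls as a move of length $\|u\|$ along one axis.

Second, traffic could jump across the space through a terminal. In Section~\ref{sec:two} we make such jumps long, which gives a gap close to $2$. In Section~\ref{sec:main} we make them nearly useless, which gives any gap we like.

\subsection{Construction of the Wall Graph}
Fix a family $\cS$ and an integer period $P$ with $1\le P\le s^2+s$. Let $U=\R^A/P\Z^A$, with the uniform probability measure. The walls come in \emph{classes} $j$ of two kinds. Each class has a normal $\xi_j\in\{0,\pm1\}^A$ and a \emph{price} $\beta_j$:
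\[
\begin{array}{llll}
j=(g,\sigma), & g\in[M],\ \sigma\in\{\pm1\}^s: & \xi_j=\sum_{i\in[s]}\sigma_i e_{g,i}, & \beta_j=1,\\[4pt]
j=(S,\tau), & S\in\cS,\ \tau\in\{\pm1\}^S: & \xi_j=\sum_{a\in S}\tau_a e_a, & \beta_j=b_S .
\end{array}
\]
Choose distinct rational offsets $o_j\in(0,1/2)$. The \emph{walls of class $j$} are the hyperplanes
\[
\{u\in\R^A: M\ip{\xi_j,u}-o_j=\nu\},\qquad \nu\in\Z .
\]
Parallel normals are equal up to sign, and $o_j\pm o_{j'}\notin\Z$ for $j\ne j'$. Hence no wall belongs to two classes.

The walls cut $\R^A$ into open cells. The cells are bounded, since the normals of the first kind span $\R^A$. The arrangement is invariant under $P\Z^A$. The \emph{wall graph} $\Gamma$ has one vertex for each cell and one edge for each facet between two cells, both taken modulo $P\Z^A$. Let $E_j$ be the set of edges that come from walls of class $j$. For a point $u$ on no wall, let $\cell(u)$ be the vertex that contains it.

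The next lemma contains all the geometry we need. It is proved in Section~\ref{sec:proof-walls}.

\begin{lemma}[properties of the wall graph]\label{lem:walls}
The graph $\Gamma$ has $\exp(O(M^2s^2))$ vertices. Its edges have masses $m(e)>0$ with $\sum_{e\in E_j}m(e)=M$ for every class $j$, and the following hold.
\begin{enumerate}
\item[(a)] Let $a\in A$ and let $u$ be uniform on $U$. Almost surely, the segment from $u$ to $u+se_a$ traces a walk in $\Gamma$. The expected number of times this walk traverses $e\in E_j$ is $s\,|\xi_j(a)|\,m(e)$.
\item[(b)] Let $h_j$ be vectors in a coordinate space $Y$, one for each class, and put $Hu=\sum_j\ip{\xi_j,u}h_j$. Let $\Lambda\subseteq Y$ be an additive subgroup that contains $H(P\Z^A)$, and define the pseudometric $\delta(p,p')=\inf_{\lambda\in\Lambda}\|p-p'-\lambda\|$. Then there is a map $\psi$ from the vertices of $\Gamma$ to $Y$ such that
\begin{align*}
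\delta(\psi(C),\psi(C'))&\le \|h_j\|/M &&\text{for every edge }CC'\in E_j,\\
\delta(\psi(\cell(u)),Hu)&\le \textstyle\sum_j\|h_j\|/M &&\text{for every }u\in\R^A\text{ on no wall.}
\end{align*}
\end{enumerate}
\end{lemma}

\subsection{Attaching the Terminals}

\begin{definition}[port system]
A \emph{port system of size $\kappa$} is a finite set $T$ with measurable maps $\pi_1,\dots,\pi_M:U\to T$ such that, for every type $(g,i)$ and uniform $u\in U$, the pair
\[
\big(\pi_g(u),\ \pi_g(u+se_{g,i})\big)
\]
is uniformly distributed on a set of $\kappa$ ordered pairs of distinct terminals. The demand $D_{g,i}$ has one request of amount $1$ for each of these pairs. For $x\in\R_{\ge0}^A$ we put $D_x=\sum_a x_aD_a$.
\end{definition}

A port system and a budget system define a \emph{wall network} $G$. Its vertices are the vertices of $\Gamma$ and the terminals $T$. An edge $e\in E_j$ of $\Gamma$ gets the weight
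\[
w(e)=\kappa\, s\,\beta_j\, m(e).
\]
A vertex $C$ of $\Gamma$ is joined to a terminal $z$ by a \emph{port edge} of weight
\[
w(Cz)=2\kappa\sum_{g\in[M]}\Pr_{u}\big[\cell(u)=C,\ \pi_g(u)=z\big]
\]
whenever this number is positive. The total weights are
\begin{equation}\label{eq:totals}
w(E_j)=\kappa s\beta_jM,\qquad w(\text{port edges})=2\kappa M .
\end{equation}

\begin{lemma}[traffic within budget can be routed]\label{lem:route}
If $x$ is admissible and within budget, then $\cng_G(D_x)\le1$.
\end{lemma}
\begin{proof}
For a type $a=(g,i)$ and uniform $u$, consider the following random walk. It goes from $\pi_g(u)$ to $\cell(u)$, follows the segment to $\cell(u+se_a)$, and ends at $\pi_g(u+se_a)$. Send a total amount $\kappa x_a$ according to the law of this walk. Each request of $D_a$ then receives $x_a$.

Both $u$ and $u+se_a$ are uniform, so the load of a port edge $Cz$ is
\[
2\kappa\sum_{g}\sum_i x_{g,i}\Pr[\cell(u)=C,\ \pi_g(u)=z]\le w(Cz).
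\]
By Lemma~\ref{lem:walls}(a), the load of $e\in E_j$ is $\kappa s\,m(e)\sum_a x_a|\xi_j(a)|$. The last sum is $\sum_ix_{g,i}\le1$ if $j=(g,\sigma)$, and it is $x(S)\le b_S$ if $j=(S,\tau)$. So the load is at most $w(e)$. Shortening the walks to paths only lowers the loads.
\end{proof}

\subsection{From Budgets to Lower Bounds}
Call $S\subseteq A$ a \emph{transversal} if it contains exactly one type from each group. Two random transversals share about $M/s$ types. A budget of $2M/s$ on one transversal therefore forbids its own traffic $\one_S$ and leaves the other transversals unaffected. Each such budget stores one bit in the network, provided that the network enforces it. The next lemma, proved in Section~\ref{sec:proof-count}, makes this precise.

\begin{lemma}[counting]\label{lem:count}
Fix a port system of size $\kappa$, and let $q\ge1$ and $0<\eta\le1$. Suppose that in every wall network $G$ with these ports,
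\[
\cng_G(D_{\one_S})>(1+\eta)q\qquad\text{for every transversal }S\in\cS\text{ with }b_S=2M/s .
\]
Let $n\ge3$ be an integer with
\begin{equation}\label{eq:count}
4n^2\log(1+n^2\kappa M/\eta)<e^{M/(3s)} .
\end{equation}
Then there is a $(q,n)$-incompressible family of wall networks. Its members have the same vertices and edges, and on each edge their weights differ by a factor of at most $s/2$.
\end{lemma}

\section{$2^{\Omega(k)}$ Vertices for Quality Below $2$}\label{sec:two}

As a warm-up, we give each group its own terminals. Take $P=2s$ and
\[
T=[M]\times(\Z/P\Z)^s,\qquad \pi_g(u)=\big(g,\ (\lfloor u_{g,1}\rfloor,\dots,\lfloor u_{g,s}\rfloor)\bmod P\big).
\]
This is a port system of size $\kappa=(2s)^s$. The requests of type $(g,i)$ join $(g,z)$ to $(g,z+se_i)$. For fixed $s$, the number of terminals is linear in $M$.

\begin{proposition}\label{prop:two}
In every wall network $G$ with these ports, for all $x\in\R_{\ge0}^A$ and $S\in\cS$,
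\[
\cng_G(D_x)\ \ge\ \Big(2-\frac2s\Big)\frac{x(S)}{M+b_S}.
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:walls}(b) with $Y=\R^S$ and $\Lambda=P\Z^S$. Take $h_{S,\tau}=2^{-|S|}\tau$, and $h_j=0$ for all other classes. By \eqref{eq:signs}, $Hu=(u_a)_{a\in S}$. Also $\sum_j\|h_j\|=1$.

Give the edges of $E_j$ length $\|h_j\|/M$, and give the port edges length $s/2$. By \eqref{eq:totals}, the volume is $\kappa s(b_S+M)$.

Let $(g,i)\in S$, and consider a path from $(g,z)$ to $(g,z+se_i)$. If it passes through a third terminal, it uses at least four port edges and has length at least $2s$. Otherwise it consists of two port edges and a path in $\Gamma$ from some $\cell(u)$ to some $\cell(u')$, where $\lfloor u_{g,i}\rfloor\equiv z_i$ and $\lfloor u'_{g,i}\rfloor\equiv z_i+s$ modulo $2s$. Then $\delta(Hu,Hu')\ge s-1$. The part of the path inside $\Gamma$ has length at least
\[
\delta\big(\psi(\cell(u)),\psi(\cell(u'))\big)\ge s-1-2/M\ge s-2 .
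\]
In both cases the path has length at least $2s-2$. The requests with types in $S$ have total amount $\kappa\, x(S)$, so Lemma~\ref{lem:dual} gives the claim.
\end{proof}

\begin{theorem}\label{thm:two}
For every $1\le q<2$ there is $c_q>0$ such that, for all large $k$, there is a $(q,2^{c_qk})$-incompressible family of networks with $k$ terminals.
\end{theorem}
\begin{proof}
Choose $s$ and $\eta$, depending only on $q$, with $(2s-2)/(s+2)>(1+\eta)q$. Put $M=\lfloor k/(2s)^s\rfloor$. For a transversal with $b_S=2M/s$, Proposition~\ref{prop:two} gives $\cng_G(D_{\one_S})\ge(2s-2)/(s+2)$.

Let $n=\lceil e^{M/(9s)}\rceil$. The left side of \eqref{eq:count} is $O_q(k\,e^{2M/(9s)})$, so \eqref{eq:count} holds for large $k$, and Lemma~\ref{lem:count} applies. Finally, add terminals as leaves until there are exactly $k$. This changes no congestion among the old terminals.
\end{proof}

\section{$\exp(k^{\Omega(1)})$ Vertices for Every Constant Quality}\label{sec:main}

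The gap in Section~\ref{sec:two} stops at $2$ because the port edges are long. They have to be long, since a terminal is attached to cells that are far apart. A grid of terminals in the whole torus $U$ would make them short, but it would have exponentially many points. We instead project $U$ to a torus of dimension $O_s(\log M)$ and put the grid there. The projection uses nearly orthogonal vectors, which are constructed in Section~\ref{sec:proof-vectors}.

\begin{lemma}\label{lem:vectors}
Let $d$ be a power of $2$ with $d\le M\le\frac12e^{d/(2s^2)}$. There are $v_1,\dots,v_M\in\{\pm1\}^d$ that span $\R^d$ and satisfy $|\ip{v_g,v_{g'}}|\le d/s$ for all $g\ne g'$.
\end{lemma}

Fix such vectors. Let $\Phi:\R^A\to\R^{s\times d}$ be the linear map for which $\Phi e_{g,i}$ is the matrix with $v_g$ in row $i$ and zeros elsewhere. Take $P=s^2+s$ and
\[
T=(\Z/P\Z)^{s\times d},\qquad \pi_1(u)=\dots=\pi_M(u)=\pi(u):=\lfloor\Phi u\rfloor\bmod P .
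\]
The map $\Phi$ is onto and has integer entries. It therefore induces a surjective homomorphism from $U$ to the torus $\R^{s\times d}/P\Z^{s\times d}$, which carries the uniform measure to the uniform measure. So $\pi(u)$ is uniform on $T$. Moreover, $\pi(u+se_a)=\pi(u)+s\Phi e_a\ne\pi(u)$. Hence this is a port system of size $\kappa=|T|=(s^2+s)^{sd}$. The requests of type $a$ join each terminal $z$ to $z+s\Phi e_a$.

\begin{proposition}[networks enforce arbitrary budgets]\label{prop:main}
In every wall network $G$ with these ports, for all $x\in\R_{\ge0}^A$ and $S\in\cS$,
\[
\cng_G(D_x)\ \ge\ \frac{x(S)}{b_S+5M/s}.
\]
\end{proposition}

Together with Lemma~\ref{lem:route}, this says that admissible traffic can be routed if it meets every budget, and only if it meets every budget up to $5M/s$. The error is a $5/s$ fraction of the largest admissible total traffic. Neither the error nor the number of terminals depends on how many budgets there are.

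\begin{proof}
We place all vertices of $G$ in a pseudometric space in which the edges have small volume and the requests with types in $S$ are long.

\textbf{First step: the space.} Let $Y=\R^S\times\R^{s\times d}$. For a matrix $y\in\R^{s\times d}$ with rows $y_1,\dots,y_s$, define
\[
Jy=\Big(\big(\ip{v_g,y_i}/d\big)_{(g,i)\in S},\ y/s\Big)\in Y .
\]
Then
\begin{equation}\label{eq:J}
\|y\|/s\le\|Jy\|\le\|y\| .
\end{equation}
Let $\Lambda=J(P\Z^{s\times d})$, and let $\delta$ be the pseudometric of Lemma~\ref{lem:walls}(b).

\textbf{Second step: writing $J\Phi$ as a sum over classes.} Every coordinate of $Y$ has a letter. The coordinate $(g',i')\in S$ has letter $i'$, and an entry of the matrix part has its row as its letter. The vector $J\Phi e_{g,i}$ vanishes outside the coordinates with letter $i$. Its coordinate $(g',i)\in S$ is $\ip{v_{g'},v_g}/d$, and the entries in row $i$ of its matrix part are $\pm1/s$. Therefore
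\[
J\Phi e_{g,i}=\begin{cases}(e_{g,i},0)+r_{g,i}&\text{if }(g,i)\in S,\\ r_{g,i}&\text{otherwise,}\end{cases}
\]
where $\|r_{g,i}\|\le1/s$ and $r_{g,i}$ is supported on the coordinates with letter $i$. For fixed $g$, the vectors $r_{g,1},\dots,r_{g,s}$ have disjoint supports. So every signed sum of them still has norm at most $1/s$.

Define
\[
h_{S,\tau}=2^{-|S|}(\tau,0),\qquad h_{g,\sigma}=2^{-s}\sum_{i\in[s]}\sigma_i\,r_{g,i},
\]
and let $h_j=0$ for the classes of the other sets in $\cS$. We evaluate $He_{g,i}=\sum_j\xi_j(g,i)h_j$ by averaging over signs, as in \eqref{eq:signs}. The classes $(S,\tau)$ contribute $(e_{g,i},0)$ if $(g,i)\in S$, and nothing otherwise. The classes $(g,\sigma)$ contribute $r_{g,i}$. The classes of the other groups contribute nothing. Hence $H=J\Phi$, and in particular $H(P\Z^A)\subseteq\Lambda$. We also have
\begin{equation}\label{eq:hsum}
\sum_j\|h_j\|\le1+\frac Ms\le M,\qquad \sum_j\beta_j\|h_j\|\le b_S+\frac Ms .
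\end{equation}

\textbf{Third step: the volume.} Let $\psi$ be the map from Lemma~\ref{lem:walls}(b). Extend it to the terminals by $\psi(z)=Jz$, using any integer representative of $z$. The choice of representative does not affect $\delta$. Give each edge of $G$ the $\delta$-distance between the images of its ends as its length.

By \eqref{eq:totals} and \eqref{eq:hsum}, the edges of $\Gamma$ have volume at most
\[
\sum_j\kappa s\beta_jM\cdot\frac{\|h_j\|}{M}\le\kappa s\,b_S+\kappa M .
\]
A port edge joins $\cell(u)$ to $\pi(u)$ for some $u\in\R^A$ on no wall. By \eqref{eq:hsum} and \eqref{eq:J}, its length is at most
\[
\delta\big(\psi(\cell(u)),J\Phi u\big)+\big\|J(\Phi u-\lfloor\Phi u\rfloor)\big\|\le2 .
\]
So the port edges have volume at most $4\kappa M$. The total volume is at most $\kappa s(b_S+5M/s)$.

\textbf{Fourth step: the distances.} Let $a=(g,i)\in S$. By the triangle inequality for $\delta$, every path from $z$ to $z+s\Phi e_a$ has length at least
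\[
\inf_{\nu\in\Z^{s\times d}}\big\|J(s\Phi e_a+P\nu)\big\| .
\]
For $\nu=0$, the coordinate $a$ of this vector is $s\ip{v_g,v_g}/d=s$. For $\nu\ne0$, the norm is at least $(P-s)/s=s$ by \eqref{eq:J}. So every request with a type in $S$ has distance at least $s$. These requests have total amount $\kappa\,x(S)$, and Lemma~\ref{lem:dual} gives the claim.
\end{proof}

For a transversal with $b_S=2M/s$, the proposition gives $\cng_G(D_{\one_S})\ge s/7$. We can therefore take $s=O(q)$. Since $\log|T|=O(sd\log s)$ and $\log M$ can be as large as $\Omega(d/s^2)$, the number of groups can be $|T|^{\Omega(1/(q^3\log q))}$. This leads to the main theorem. The parameters are checked in Section~\ref{sec:proof-main}, and the constant is not optimized.

\begin{theorem}[main theorem]\label{thm:main}
Let $q\ge2$ and $\alpha=10^{-6}/(q^3\log q)$. For every $k\ge3$ with $k^\alpha\ge\log k$, there is a $(q,\exp(k^\alpha))$-incompressible family of networks with $k$ terminals. Its members have $\exp(O(k^{6\alpha}))$ vertices. They share one underlying graph, and on each edge their weights differ by a factor of at most $8q$.

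In particular, for all $q\ge2$ and $k\ge3$, some network with $k$ terminals has no flow sparsifier of quality $q$ with fewer than $\exp(k^\alpha)$ vertices.
\end{theorem}

\begin{corollary}[quality for a given size]\label{cor:quality}
Fix $C\ge1$ and $0<\gamma<1$. For all large $k$, the following hold in the worst case over networks with $k$ terminals.
\begin{enumerate}
\item[(a)] Flow sparsifiers with at most $\exp((\log k)^C)$ vertices have quality $\Omega_C\big((\log k)^{1/3}/(\log\log k)^{2/3}\big)$.
\item[(b)] Flow sparsifiers with at most $\exp\exp((\log k)^\gamma)$ vertices have quality at least $(\log k)^{(1-\gamma)/3}/\log\log k$.
\end{enumerate}
The same bounds hold for sketches with that many bits.
\end{corollary}

\begin{remark}[unweighted graphs]
The masses $m(e)$ and the port probabilities are normalized volumes of finite unions of rational polytopes. So all weights in the hard networks are rational. Clear denominators, delete loops, and replace each edge of weight $w$ by $w$ paths of length two. This rescales all congestions by a common factor. The lower bounds on the size of flow sparsifiers therefore hold for simple unweighted graphs.
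\end{remark}

\begin{remark}[learned coarsening and pooling]
The coarse graph in the definition of incompressibility may depend on the test demands. So a learned coarsening of size at most $\exp(k^\alpha)$ fails on a quarter of them even when it is trained on exactly these demands. The bound for sketches applies to any representation that is computed from the graph before the demand is known, such as pooled features or the state of a virtual node. Its dimension times its precision must exceed $\exp(k^\alpha)$.
\end{remark}

\section{On the Limitations of the Lower Bounds}

\textbf{The exponent.} For fixed $q$, the size of the best sketch lies between $\exp(k^{\Omega(1)})$ and the bound $\exp(O(k^2\log\log k))$ of \cite{agk2014}. We do not determine the right power of $k$. We also give no matching upper bound for coarse graphs, as opposed to sketches. At polynomial size, a gap remains between our quality $(\log k)^{1/3-o(1)}$ and the guarantee of \cite{lm2010}.

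\textbf{Cuts.} Our proofs use the maximum norm on $|S|$ coordinates, so that one edge can lengthen many commodities at once. A cut provides only one coordinate. The theorems therefore say nothing about coarse graphs that only preserve terminal cuts, or about the conductance loss of \cite{cww2021}.

\textbf{The hard graphs.} Wall networks are high-dimensional, and their unweighted versions have terminals of very large degree. Large degrees are unavoidable: Chuzhoy \cite{chuzhoy2012} obtains constant quality with $C^{O(\log\log C)}$ vertices when the terminal degrees sum to $C$. Our results rule out a guarantee for all graphs, and do not predict how coarsening behaves on a particular dataset.

\section{Related Work}

\textbf{Graph coarsening.} Loukas \cite{loukas2019} derives spectral and cut guarantees from restricted spectral approximation. Bravo-Hermsdorff and Gunderson \cite{bg2019} contract and delete edges while preserving the Laplacian pseudoinverse in expectation. Cai, Wang and Wang \cite{cww2021} learn the coarse weights, and a recent method \cite{deep2026} learns which edges to contract. The theorem of Li and Schild \cite{ls2018} is the positive counterpart of our results for quadratic energies.

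\textbf{Flow sparsifiers.} Vertex sparsifiers without extra vertices were introduced by Moitra \cite{moitra2009} and Leighton and Moitra \cite{lm2010}, and developed in \cite{cllm2010,egk2014,mm2016}. With extra vertices, Andoni, Gupta and Krauthgamer \cite{agk2014} obtain quality $1+\epsilon$ and size $\mathrm{poly}(k/\epsilon)$ for quasi-bipartite graphs. Theorem~\ref{thm:two} shows that this does not extend to all graphs. Krauthgamer and Mosenzon \cite{km2023} prove that exact flow sparsifiers can need unbounded size. Chen and Tan \cite{ct2024} prove the same for contractions of quality $1+10^{-18}$. The closest work is that of Chen, Tan and Yang \cite{cty2026}. They analyze contractions of expanders and their convex combinations, at sizes $k^{1+o(1)}$.

\textbf{Cut sparsifiers.} All terminal cuts can be preserved exactly with $2^{2^k}$ vertices \cite{hknr1998}, and exact preservation requires $2^{\Omega(k)}$ vertices \cite{kr2013,kr2014}. Those lower bounds do not apply once a constant error is allowed. Without extra vertices, Naor \cite{naor2026} obtains quality $O(\sqrt{\log k})$ for cuts.

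\textbf{Sources of the technique.} Placing the terminals on a net in dimension about $\log k$ goes back to the Lipschitz extension lower bound of Johnson and Lindenstrauss \cite{jl1984}. Makarychev and Makarychev \cite{mm2016} connected that subject with vertex sparsifiers. Lemma~\ref{lem:walls}(a) is a Crofton-type formula. Such formulas were used for graph cuts by Boykov and Kolmogorov \cite{bk2003}, and periodic graphs with prescribed large-scale behavior are designed in homogenization theory \cite{bk2018}. Storing one bit in each member of a family of nearly disjoint sets follows the lower bound of Balcan and Harvey \cite{bh2011} for submodular functions. The two packings that we use are greedy Gilbert--Varshamov constructions. The new ingredient is the realization of exponentially many shared budgets in one undirected network with few terminals.

\section{Concluding Remarks}
We asked whether freedom in the weights and the topology is enough to coarsen every graph. The answer depends sharply on the quantity to be preserved. For electrical energy among $k$ terminals, a nearly linear number of vertices is enough. For congestion, every constant factor requires $\exp(k^{\Omega(1)})$ vertices, and every factor below $2$ requires $2^{\Omega(k)}$. It would be interesting to know whether $2$ is the true threshold for the latter bound, and whether the exponent in Theorem~\ref{thm:main} must tend to zero as $q$ grows.

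\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:walls}}\label{sec:proof-walls}

\textbf{Size.} There are at most $M2^s+3^{Ms}$ classes. On the cube $[0,P]^A$, the function $M\ip{\xi_j,u}$ ranges over an interval of length at most $M^2sP$. So the cube meets $N_0=\exp(O(Ms))$ walls. Every cell has a translate that meets the interior of the cube, and $N_0$ hyperplanes cut $\R^{Ms}$ into at most $(N_0+1)^{Ms}$ cells. This proves the bound on the number of vertices. The number of edges is finite for the same reason.

\textbf{Part (a).} If the edge $e\in E_j$ is represented by the facet $F$, put
\[
m(e)=\frac{\operatorname{area}(F)}{P^{|A|}\sqrt{\ip{\xi_j,\xi_j}}},
\]
where area means Euclidean volume of dimension $|A|-1$. Fix $L>0$, and take $u$ uniform in $[0,P)^A$. Almost surely, the segment from $u$ to $u+Le_a$ has its ends on no wall and meets no intersection of two walls. It then passes from cell to cell through facets, and so it traces a walk.

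The segment meets $F$ exactly when $u$ lies in the prism $F-[0,L]e_a$. This prism has volume
\[
L\cdot\operatorname{area}(F)\cdot\frac{|\xi_j(a)|}{\sqrt{\ip{\xi_j,\xi_j}}} .
\]
The facets that represent $e$ are the translates of $F$ by $P\Z^A$. They are distinct because $F$ is bounded. The translates of $[0,P)^A$ tile $\R^A$. Summing over translates, the expected number of traversals of $e$ is the volume of the prism divided by $P^{|A|}$, which is $L|\xi_j(a)|m(e)$. Taking $L=s$ proves (a).

Now take $L=1$ and a type $a$ with $|\xi_j(a)|=1$. The segment almost surely crosses exactly $M$ walls of class $j$. Hence $\sum_{e\in E_j}m(e)=M$.

\textbf{Part (b).} For $u\in\R^A$ on no wall, define
\[
\Psi(u)=\frac1M\sum_j\Big(\big\lfloor M\ip{\xi_j,u}-o_j\big\rfloor+o_j\Big)h_j .
\]
This function is constant on each cell. The $j$-th term in parentheses is within $1$ of $M\ip{\xi_j,u}$, so $\|\Psi(u)-Hu\|\le\sum_j\|h_j\|/M$. Across a facet of class $j$, the $j$-th floor changes by $1$ and no other floor changes. So $\Psi$ changes by $\pm h_j/M$.

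For $\lambda\in P\Z^A$, each $M\ip{\xi_j,\lambda}$ is an integer. Hence $\Psi(u+\lambda)-\Psi(u)=H\lambda\in\Lambda$. Let $\psi(C)$ be the value of $\Psi$ on any one cell that represents $C$. The values on different representatives are at $\delta$-distance zero, so both inequalities follow. \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{sec:proof-count}

\textbf{The family.} Let $t=\lceil e^{M/(3s)}\rceil$. A uniformly random transversal shares a binomial number of types with a fixed one, with mean $M/s$. By the Chernoff bound, it shares at least $2M/s$ types with probability at most $e^{-M/(3s)}$. By a union bound, we can choose transversals $S_1,\dots,S_t$ one after another so that any two share fewer than $2M/s$ types. They are distinct because $2M/s\le M$.

Let $\cS=\{S_1,\dots,S_t\}$, and fix one wall graph for $\cS$. For $B\subseteq[t]$, let $G_B$ be the wall network with budgets
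\[
b_{S_p}=\begin{cases}2M/s&\text{if }p\in B,\\ M&\text{if }p\notin B.\end{cases}
\]
These networks have the same vertices and edges, and their weights differ by factors of at most $s/2$. The test demands are $D^{(p)}=D_{\one_{S_p}}$ for $p\in[t]$. Each consists of $W=\kappa M$ requests of amount $1$.

If $p\notin B$, then $\one_{S_p}$ is admissible and within budget. By Lemma~\ref{lem:route} and the hypothesis,
\[
\cng_{G_B}(D^{(p)})\le1\quad\text{for }p\notin B,\qquad \cng_{G_B}(D^{(p)})>(1+\eta)q\quad\text{for }p\in B .
\]
Consequently, every $q$-accurate estimate $\lambda$ for $(G_B,D^{(p)})$ satisfies
\begin{equation}\label{eq:bit}
\lambda\le1\quad\text{if }p\notin B,\qquad \lambda>1+\eta\quad\text{if }p\in B .
\end{equation}
We also use Hoeffding's inequality in the following form. For a fixed $B'\subseteq[t]$ and a uniformly random $B$,
\begin{equation}\label{eq:ball}
\Pr\big[\,|B\triangle B'|\le t/4\,\big]\le e^{-t/8}.
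\end{equation}

\textbf{Coarse graphs.} Let $\Ghat$ have at most $n$ vertices. Delete loops, merge parallel edges, and add isolated vertices. We may then view $\Ghat$ as a weight function $\widehat w$ on the pairs of one fixed $n$-element set containing $T$. Let $w^-(e)$ be $\min\{\widehat w(e),W\}$ rounded down to a multiple of $\eta/n^2$. Let $G'$ be the network with weights $(1+\eta)w^-$. We claim that
\begin{equation}\label{eq:round}
\cng_{\Ghat}(D^{(p)})>1+\eta\ \Rightarrow\ \cng_{G'}(D^{(p)})>1,\qquad
\cng_{\Ghat}(D^{(p)})\le1\ \Rightarrow\ \cng_{G'}(D^{(p)})\le1 .
\end{equation}
The first implication holds because $w^-\le\widehat w$. For the second, route $D^{(p)}$ in $\Ghat$ along simple paths. The load of each edge $e$ is at most $\min\{\widehat w(e),W\}$. Go through the edges one at a time. For each, discard at most $\eta/n^2$ units of flow from the paths that use it, so that its load is at most $w^-(e)$. In total, at most $\eta/2$ units are discarded. Every request keeps at least $1-\eta/2$. Multiplying the flow by $1+\eta$ proves the implication, since $(1+\eta)(1-\eta/2)\ge1$.

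Put $B(G')=\{p:\cng_{G'}(D^{(p)})>1\}$. Suppose $\Ghat$ is $q$-accurate for $G_B$ on all but at most $t/4$ test demands. Then $|B\triangle B(G')|\le t/4$, by \eqref{eq:bit} and \eqref{eq:round}. The number of possible networks $G'$ is at most
\[
(1+n^2W/\eta)^{n^2/2}<e^{t/8},
\]
where the inequality follows from \eqref{eq:count}. By \eqref{eq:ball} and a union bound, some $B$ differs from every $B(G')$ in more than $t/4$ elements. The network $G_B$ satisfies (i).

\textbf{Sketches.} Consider a $q$-sketch with $K$ bits for the family $\{G_B\}$, and let $B$ be uniform. The expected number of inaccurate answers on the test demands is at most $t/10$. Fix the randomness of the sketch so that this remains true on average over $B$. By Markov's inequality, with probability at least $0.6$ there are at most $t/4$ inaccurate answers.

Each of the $2^K$ strings determines the set $B'$ of indices $p$ for which the decoder answers more than $1$ on $D^{(p)}$. By \eqref{eq:bit} and \eqref{eq:ball}, $2^Ke^{-t/8}\ge0.6$. Hence $K\ge t/8-1$. By \eqref{eq:count}, we have $t/8>n^2$, so $K>n$. This proves (ii). \qed

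\subsection{Proof of Lemma~\ref{lem:vectors}}\label{sec:proof-vectors}
Start with the $d$ rows of a Hadamard matrix. They are pairwise orthogonal and span $\R^d$. Suppose that fewer than $M$ vectors have been chosen, and let $v\in\{\pm1\}^d$ be uniform. By Hoeffding's inequality, $|\ip{v,v_g}|>d/s$ has probability at most $2e^{-d/(2s^2)}\le1/M$ for each chosen $v_g$. So some $v$ can be added to the list. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:quality}}\label{sec:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho=\alpha\log k$, so that $e^\rho=k^\alpha\ge\log k$. Then $10^{-6}\log k\ge\rho\ge\log\log3>0.09$. Hence $\log k>9\cdot10^4$, and $\rho\ge\log\log k>11$.

Let $s=\lfloor14q\rfloor+1$ and $P=s^2+s$. Then $s\le15q$, and $\log P\le\log(240q^2)\le10\log q$. Since $\log k=10^6\rho\,q^3\log q$, we get
\[
\frac{\log k}{s\log P}\ge6000\,\rho\,q^2 .
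\]
Let $d$ be the largest power of $2$ with $P^{sd}\le k$. Then $d\ge3000\rho q^2$, and so $d/(2s^2)\ge6\rho$. Also $sd\le\log k\le e^\rho$, which gives $d\le e^\rho$ and $s\le e^\rho/30$.

Let $M=\lceil e^{2\rho}\rceil$. Then $d\le M\le\frac12e^{d/(2s^2)}$, so the port system of Section~\ref{sec:main} exists. It has $\kappa=P^{sd}\le k$ terminals. For a transversal with $b_S=2M/s$, Proposition~\ref{prop:main} gives
\[
\cng_G(D_{\one_S})\ge s/7>2q .
\]
This is the hypothesis of Lemma~\ref{lem:count} with $\eta=1$.

Let $n=\lceil\exp(k^\alpha)\rceil$. Then $k\le n\le\exp(2k^\alpha)$ and $\kappa M\le k^2\le n^2$. Moreover, $M/(3s)\ge10e^\rho=10k^\alpha$. Therefore
\[
4n^2\log(1+n^2\kappa M)\le4n^2\log(1+n^4)<n^5\le e^{M/(3s)},
\]
which is \eqref{eq:count}. Lemma~\ref{lem:count} gives a $(q,n)$-incompressible family whose weights differ by factors of at most $s/2\le8q$. Add terminals as leaves until there are exactly $k$. By Lemma~\ref{lem:walls}, the number of vertices is $k+\exp(O(M^2s^2))=\exp(O(k^{6\alpha}))$.

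For the last statement of the theorem, it remains to treat $k^\alpha<\log k$. In that case $\exp(k^\alpha)<k$, and every flow sparsifier contains the $k$ terminals.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quality}]
For (a), take $q=c\,(\log k)^{1/3}/(\log\log k)^{2/3}$ with $c^3=10^{-6}/(2C)$. For large $k$ we have $q\ge2$ and $\log q\le\log\log k$. Hence $\alpha\log k\ge2C\log\log k$, that is, $k^\alpha\ge(\log k)^{2C}$.

For (b), take $q=(\log k)^{(1-\gamma)/3}/\log\log k$. For large $k$ we have $q\ge2$ and
\[
\alpha\log k\ge10^{-6}(\log k)^\gamma(\log\log k)^2>(\log k)^\gamma\ge\log\log k .
\]
In both cases Theorem~\ref{thm:main} applies, and $\exp(k^\alpha)$ exceeds the allowed size.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ay2021}
U.~Alon and E.~Yahav.
On the bottleneck of graph neural networks and its practical implications.
In \emph{ICLR}, 2021.

\bibitem{agk2014}
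A.~Andoni, A.~Gupta, and R.~Krauthgamer.
Towards $(1+\varepsilon)$-approximate flow sparsifiers.
In \emph{SODA}, 2014. arXiv:1310.3252.

\bibitem{bh2011}
M.-F.~Balcan and N.~J.~A.~Harvey.
Learning submodular functions.
In \emph{STOC}, 2011.

\bibitem{bk2003}
Y.~Boykov and V.~Kolmogorov.
Computing geodesics and minimal surfaces via graph cuts.
In \emph{ICCV}, 2003.

\bibitem{bk2018}
A.~Braides and L.~Kreutz.
Design of lattice surface energies.
\emph{Calculus of Variations and Partial Differential Equations}, 57, 2018.

\bibitem{bg2019}
G.~Bravo-Hermsdorff and L.~M.~Gunderson.
A unifying framework for spectrum-preserving graph sparsification and coarsening.
In \emph{NeurIPS}, 2019.

\bibitem{cai2023}
C.~Cai.
\emph{Local-to-global Perspectives on Graph Neural Networks}.
PhD thesis, University of California San Diego, 2023. arXiv:2306.06547.

\bibitem{cww2021}
C.~Cai, D.~Wang, and Y.~Wang.
Graph coarsening with neural networks.
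In \emph{ICLR}, 2021. arXiv:2102.01350.

\bibitem{cllm2010}
M.~Charikar, T.~Leighton, S.~Li, and A.~Moitra.
Vertex sparsifiers and abstract rounding algorithms.
In \emph{FOCS}, 2010.

\bibitem{ct2024}
Y.~Chen and Z.~Tan.
On $(1+\varepsilon)$-approximate flow sparsifiers.
In \emph{SODA}, 2024. arXiv:2310.07857.

\bibitem{cty2026}
Y.~Chen, Z.~Tan, and M.~Yang.
Lower bounds on flow sparsifiers with Steiner nodes.
In \emph{STOC}, 2026. arXiv:2602.12645.

\bibitem{chuzhoy2012}
J.~Chuzhoy.
On vertex sparsifiers with Steiner nodes.
In \emph{STOC}, 2012.

\bibitem{deep2026}
Deep graph coarsening: Learning to contract edges.
arXiv:2612.33658, 2026.

\bibitem{egk2014}
M.~Englert, A.~Gupta, R.~Krauthgamer, H.~R\"acke, I.~Talgam-Cohen, and K.~Talwar.
Vertex sparsifiers: New results from old techniques.
\emph{SIAM Journal on Computing}, 43(4), 2014.

\bibitem{hknr1998}
T.~Hagerup, J.~Katajainen, N.~Nishimura, and P.~Ragde.
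Characterizing multiterminal flow networks and computing flows in networks of small treewidth.
\emph{Journal of Computer and System Sciences}, 57(3), 1998.

\bibitem{jl1984}
W.~B.~Johnson and J.~Lindenstrauss.
Extensions of Lipschitz mappings into a Hilbert space.
\emph{Contemporary Mathematics}, 26, 1984.

\bibitem{kr2014}
A.~Khan and P.~Raghavendra.
On mimicking networks representing minimum terminal cuts.
\emph{Information Processing Letters}, 114(7), 2014.

\bibitem{km2023}
R.~Krauthgamer and R.~Mosenzon.
Exact flow sparsification requires unbounded size.
In \emph{SODA}, 2023.

\bibitem{kr2013}
R.~Krauthgamer and I.~Rika.
Mimicking networks and succinct representations of terminal cuts.
In \emph{SODA}, 2013.

\bibitem{lm2010}
T.~Leighton and A.~Moitra.
Extensions and limits to vertex sparsification.
In \emph{STOC}, 2010.

\bibitem{lr1999}
T.~Leighton and S.~Rao.
Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms.
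\emph{Journal of the ACM}, 46(6), 1999.

\bibitem{ls2018}
H.~Li and A.~Schild.
Spectral subspace sparsification.
In \emph{FOCS}, 2018. arXiv:1810.03224.

\bibitem{loukas2019}
A.~Loukas.
Graph reduction with spectral and cut guarantees.
\emph{Journal of Machine Learning Research}, 20(116), 2019.

\bibitem{mm2016}
K.~Makarychev and Y.~Makarychev.
Metric extension operators, vertex sparsifiers and Lipschitz extendability.
\emph{Israel Journal of Mathematics}, 212, 2016.

\bibitem{moitra2009}
A.~Moitra.
Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size.
In \emph{FOCS}, 2009.

\bibitem{naor2026}
A.~Naor.
De-H\"oldering factorization.
arXiv:2609.07564, 2026.

\end{thebibliography}

\end{document}
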